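\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\BR}{\mathrm{BayesRegret}(\mathsf{WTD},L)}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\title{A Short Proof of the Regret Bound for\\ Parameterized Indexed Value Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaussian noise in the Bellman update is a cheap way to explore in reinforcement learning. Tan, Xiong and Dwaracherla showed that one such method, tabular Wasserstein TD, has Bayesian regret $\widetilde O(H^2\sqrt{|\X||\A|L})$ under Dirichlet priors. Their analysis imports several results, among them a Gaussian--Dirichlet comparison whose original proof is a long case analysis. We give a short, self-contained proof. We first obtain optimism by exchanging Bellman equations one at a time, using a comparison that follows from the martingale of posterior means. We then bound the cost of optimism by a single recursion for the positive part of the sampled value function. The resulting bound keeps the original constant and has one logarithmic factor fewer.
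\end{abstract}

\section{Introduction}

An agent can explore by drawing a random value function at the start of each episode and acting greedily on it. In the index sampling method of \citet{tan}, each action value is a mean plus a multiple of a Gaussian index. Their Theorem~1 bounds the Bayesian regret of the tabular version, Wasserstein temporal difference learning (WTD).

The proof follows the analysis of randomized least-squares value iteration (RLSVI) by \citet{ovrw}, and it has two difficult parts. One is optimism, which requires comparing a Dirichlet average with a Gaussian and carrying the comparison through the Bellman recursion. The other is the error along the agent's trajectory. There the sampled value function is unbounded, so its supremum norm is estimated separately, and the resulting term has to be balanced against the main one.

In this paper, we prove the theorem from three short lemmas. Lemma~\ref{lem:dir} gets the Gaussian--Dirichlet comparison from two elementary convexity inequalities and a martingale. Lemma~\ref{lem:opt} gets optimism by changing one scalar equation at a time, so that no theory of ordered random $Q$-functions is needed. Lemma~\ref{lem:cost} compares the sampled value directly with the rewards collected. It replaces both the Bellman-error decomposition and the supremum-norm estimate. Apart from basic inequalities and limit theorems, we use only the conjugacy of the Dirichlet prior.

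\section{Related Work}

The closest analyses are those of \citet{tan} and \citet{ovrw}. We keep their division of the regret into an optimism term and an on-trajectory term, their use of increasing convex test functions, and their standard estimates for visit counts and Gaussian maxima. \citet{tan} propagate optimism with a monotonicity lemma (Lemma~4 of their supplement) that assumes independent entries of the $Q$-function, although the entries at one period share the randomness of later periods. Our argument does not need that hypothesis.

The Gaussian--Dirichlet comparison is due to \citet{ov}. They reduce to a Beta variable, count crossings of densities in three parameter regions, and express the belief that a more elegant proof exists. Our Lemma~\ref{lem:dir} needs $\pi/2$ times their variance, which is less than the factor $3$ that WTD supplies. Another route is to combine the sub-Gaussianity of Dirichlet averages \citep{elder,ma} with a theorem that converts sub-Gaussianity into convex order, such as the sharp one of \citet{zhang}. That theorem rests on a lengthy estimate of the Gaussian isoperimetric function. \citet{st} give a short proof of such a conversion up to a universal constant. We use none of these results.

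The martingale in our proof of Lemma~\ref{lem:dir} is the one to which \citet{elder} applied Azuma's inequality. We compare its increments with Gaussians in convex order instead. The two inequalities used for this are classical \citep{hoeffding,lt}, as is Lindeberg's idea of replacing variables one at a time. See \citet{pinelis} and \citet[Theorem~19]{dp} for related comparisons of martingales. Our contribution is the way these tools are applied in Lemmas~\ref{lem:dir} and~\ref{lem:opt}, together with the recursion in Lemma~\ref{lem:cost}.

\section{Analysis of Parameterized Indexed Value Function}

\subsection{Markov Decision Process Setup}

We work in the model of \citet{tan}.

\begin{assumption}\label{as:mdp}
The state set $\X$ and the action set $\A$ are finite, and an episode has periods $h=0,\dots,H-1$. Its initial state is drawn from a fixed distribution, independently of everything else. Action $a$ in state $x$ at period $h$ produces an outcome $(r,x')\in\{0,1\}\times\X$, a reward and a next state, with law $\Pc_\tau$, where $\tau=(h,x,a)$.
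\end{assumption}

\begin{assumption}\label{as:prior}
The vectors $\Pc_\tau$ are independent, and $\Pc_\tau\sim\mathrm{Dirichlet}(\alpha^0_\tau)$. There is a number $\beta\ge3$ with $\mathbf 1^T\alpha^0_\tau=\beta$ for every $\tau$.
\end{assumption}

The next state produced in the last period plays no role. \citet{tan} list only the periods $h\le H-2$ when introducing the prior, but their proof also uses it at $h=H-1$ (Lemma~5 of their supplement), so we include that period. A remark after the proof covers deterministic final rewards as well.

Put $K=|\X||\A|$. For $Q\in\R^{\X\times\A}$, define a vector indexed by outcomes,
\[
v_Q(r,x')=r+\max_{a'}Q(x',a').
\]
The optimal action values satisfy $Q^*_H=0$ and
\begin{equation}\label{eq:true}
Q^*_h(x,a)=\Pc_\tau^T\,v_{Q^*_{h+1}},\qquad \tau=(h,x,a).
\end{equation}
Let $V^*_h(x)=\max_aQ^*_h(x,a)$. Write $x^l_h$, $a^l_h$ and $r^l_{h+1}$ for the states, actions and rewards of episode $l$. The value of the agent's policy is its expected total reward, so
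\begin{equation}\label{eq:regret}
\BR=\sum_{l=1}^L\E\Big[V^*_0(x^l_0)-\sum_{h=0}^{H-1}r^l_{h+1}\Big].
\end{equation}

\subsection{Algorithm for Tabular RL}

WTD has parameters $\bar\theta$, $\sigma$ and $\sigma_0$, with $\sigma^2/\sigma_0^2=\beta$. Let $c^l_\tau(r,x')$ be the number of times the outcome $(r,x')$ was observed at $\tau$ before episode $l$. Put $n^l_\tau=\mathbf 1^Tc^l_\tau$ and $N^l_\tau=n^l_\tau+\beta$. At the start of episode $l$, the agent draws fresh independent indices $Z^l_\tau\sim\mathcal N(0,1)$, sets $Q^l_H=0$, and computes backwards
\begin{equation}\label{eq:wtd}
Q^l_h(x,a)=\frac{(c^l_\tau)^Tv_{Q^l_{h+1}}+\beta\bar\theta}{N^l_\tau}+m^l_\tau Z^l_\tau,
\qquad
m^l_\tau=\frac{\sqrt{n^l_\tau}\,\sigma+\beta\sigma_0}{N^l_\tau}.
\end{equation}
It then acts greedily with respect to $Q^l_h$ in each period $h$. We write $V^l_h(x)=\max_aQ^l_h(x,a)$.

\subsection{Bayesian Regret Bound}

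Let $\log_+y=\max\{1,\log y\}$.

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{as:mdp} and~\ref{as:prior} hold, and run $\mathsf{WTD}$ with $\sigma^2=3H^2$, $\bar\theta=H$ and $\sigma^2/\sigma_0^2=\beta$. Then, for every $L\ge1$,
\[
\BR\le5H^2\sqrt{\beta|\X||\A|L\,\log_+(2|\X||\A|HL)}.
\]
\end{theorem}

Theorem~1 of \citet{tan} is this bound multiplied by $\log_+\big(1+L/(|\X||\A|)\big)\ge1$, so it follows at once.

\subsubsection*{Stochastic Bellman Operator}

We record three facts about the update \eqref{eq:wtd} and the posterior. First, the right side of \eqref{eq:wtd} is a nondecreasing, convex and Lipschitz function of $Q^l_{h+1}$. Second, $m^l_\tau=\sqrt3H(\sqrt{n^l_\tau}+\sqrt\beta)/N^l_\tau$, which gives
\begin{equation}\label{eq:m}
\frac{3H^2}{N^l_\tau}\le(m^l_\tau)^2\le\frac{6H^2}{N^l_\tau}.
\end{equation}
Third, the agent's choices depend on the MDP only through its observations, so the likelihood factorizes over $\tau$. Given the observations and indices up to any moment, the $\Pc_\tau$ are therefore independent Dirichlet vectors, with parameters $\alpha^0_\tau$ plus the outcome counts so far.

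\subsubsection*{Stochastic Optimism}

The following comparison is proved in Section~\ref{sec:dir}.

\begin{lemma}\label{lem:dir}
Let $P\sim\mathrm{Dirichlet}(\alpha)$ with $N=\mathbf 1^T\alpha>0$, let $v$ be a fixed vector with entries in $[0,H]$, and let $Z\sim\mathcal N(0,1)$. If $\mu\ge\alpha^Tv/N$ and $m\ge H\sqrt{\pi/(2N)}$, then
\[
\E\,u(P^Tv)\le\E\,u(\mu+mZ)
\]
for every nondecreasing convex Lipschitz function $u:\R\to\R$.
\end{lemma}

\begin{lemma}\label{lem:opt}
For every episode $l$, we have $\E\,V^*_0(x^l_0)\le\E\,V^l_0(x^l_0)$.
\end{lemma}

\begin{proof}
Condition on the earlier episodes and on $x^l_0$, and drop the superscript $l$. All the $\Pc_\tau$ and $Z_\tau$ are then independent, and $\Pc_\tau\sim\mathrm{Dirichlet}(\alpha^0_\tau+c_\tau)$.

Start from the system \eqref{eq:true}, which has one equation for each triple $\tau$. Replace these equations by their counterparts \eqref{eq:wtd} one at a time, \emph{earliest period first}. Each intermediate system determines a solution $Q$ by backward recursion, and hence a number $J=\max_aQ_0(x_0,a)$. Initially $J=V^*_0(x_0)$, and at the end $J=V_0(x_0)$. It suffices to show that no replacement decreases $\E J$.

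Consider the replacement at $\tau=(h,x,a)$, and condition on all $\Pc_{\tau'}$ and $Z_{\tau'}$ with $\tau'\ne\tau$. The periods after $h$ still use \eqref{eq:true}. Thus $v=v_{Q_{h+1}}=v_{Q^*_{h+1}}$ is fixed and has entries in $[0,H]$, and the entries of $Q_h$ other than $Q_h(x,a)$ are fixed too. The periods before $h$ already use \eqref{eq:wtd}. Thus $J=u(Q_h(x,a))$ for a fixed nondecreasing convex Lipschitz function $u$. The replacement changes the argument of $u$ from $\Pc_\tau^Tv$ to $\mu+m_\tau Z_\tau$, where
\[
\mu=\frac{c_\tau^Tv+\beta H}{N_\tau}\ge\frac{(c_\tau+\alpha^0_\tau)^Tv}{N_\tau}.
\]
Since $3>\pi/2$, the lower bound in \eqref{eq:m} lets us apply Lemma~\ref{lem:dir}.
\end{proof}

\subsubsection*{Towards Regret Bound}

Let $\tau(l,h)=(h,x^l_h,a^l_h)$ be the triple visited at period $h$ of episode $l$, and define
\[
b^l_h=\frac{\beta H}{N^l_\tau}+m^l_\tau|Z^l_\tau|\qquad\text{at }\tau=\tau(l,h).
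\]
The next lemma uses the fact that the weights $c^l_\tau/N^l_\tau$ in \eqref{eq:wtd} never exceed the posterior mean probabilities. Raising them to those probabilities can only increase a sum of nonnegative terms, so we work with positive parts $y^+=\max\{y,0\}$.

\begin{lemma}\label{lem:cost}
For every episode $l$, we have $\E\,V^l_0(x^l_0)\le\E\sum_{h=0}^{H-1}(r^l_{h+1}+b^l_h)$.
\end{lemma}

\begin{proof}
Drop the superscript $l$ and put $\tau=(h,x_h,a_h)$. Let $\E_h$ denote expectation given the earlier episodes, all indices of the current episode, and its trajectory up to $(x_h,a_h)$. Under this conditioning the function $V_{h+1}$ is known. The current episode has not yet observed an outcome at $\tau$, so the next outcome has law $(\alpha^0_\tau+c_\tau)/N_\tau$, which is at least $c_\tau/N_\tau$ in every coordinate. As $a_h$ is greedy and rewards are nonnegative,
\begin{align*}
V_h(x_h)&=\sum_{(r,x')}\frac{c_\tau(r,x')}{N_\tau}\big(r+V_{h+1}(x')\big)+\frac{\beta H}{N_\tau}+m_\tau Z_\tau\\
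&\le\E_h\big[r_{h+1}+V_{h+1}(x_{h+1})^+\big]+b_h.
\end{align*}
The last expression is nonnegative, so it also bounds $V_h(x_h)^+$. Take expectations and sum over $h$. The positive parts telescope, and $V_H=0$ and $V_0\le V_0^+$ give the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:regret} and Lemmas~\ref{lem:opt} and~\ref{lem:cost}, the regret is at most $\E\sum_{l,h}b^l_h$. Let $\zeta$ be the largest of the $KHL$ values $|Z^l_\tau|$ with $l\le L$. By \eqref{eq:m} and $\beta/N^l_\tau\le\sqrt{\beta/N^l_\tau}$,
\[
b^l_h\le H\big(\sqrt\beta+\sqrt6\,\zeta\big)\big(N^l_{\tau(l,h)}\big)^{-1/2}.
\]
A triple visited $T$ times contributes $\sum_{n=0}^{T-1}(n+\beta)^{-1/2}\le2\sqrt T$ to the sum of the last factors. Each period has $K$ triples and $L$ visits in total, so the Cauchy--Schwarz inequality gives, on every sample path,
\[
\sum_{l,h}\big(N^l_{\tau(l,h)}\big)^{-1/2}\le2H\sqrt{KL}.
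\]
Put $\Lambda=\log(2KHL)$. Taking $\lambda=\sqrt{2\Lambda}$ in $e^{\lambda\E\zeta}\le\E e^{\lambda\zeta}\le2KHL\,e^{\lambda^2/2}$ shows that $\E\zeta\le\sqrt{2\Lambda}$. Hence
\begin{equation}\label{eq:final}
\BR\le2H^2\sqrt{KL}\,\big(\sqrt\beta+\sqrt{12\Lambda}\big).
\end{equation}

It remains to check the constant. If $L\le75$, the regret is at most $HL\le5H\sqrt{3L}$, which is within the claimed bound. If $L>75$, then $\Lambda>4$, so $\sqrt\beta\le\frac12\sqrt{\beta\Lambda}$. Also $\sqrt{12\Lambda}\le2\sqrt{\beta\Lambda}$ because $\beta\ge3$. The right side of \eqref{eq:final} is then at most $5H^2\sqrt{\beta KL\Lambda}$.
\end{proof}

\begin{remark}
Suppose instead that the final reward is a deterministic function $R(x,a)\in\{0,1\}$, with any prior independent of the earlier periods. The proof still applies. In Lemma~\ref{lem:opt}, at $h=H-1$, we condition on $R$ and have $\mu=(n_\tau R+\beta H)/N_\tau\ge R$, so Jensen's inequality takes the place of Lemma~\ref{lem:dir}. In Lemma~\ref{lem:cost}, the last step needs only $\E_{H-1}[r_H]\ge n_\tau R/N_\tau$, which holds because $R(x,a)$ is known once $n_\tau\ge1$.
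\end{remark}

\subsection{Proof of Lemma~\ref{lem:dir}}\label{sec:dir}

\begin{proof}
Let $Z'\sim\mathcal N(0,1)$. If $g$ is convex and $D$ is a random variable with $\E D=0$ and $|D|\le d$, then
\begin{equation}\label{eq:step}
\E\,g(D)\le\frac{g(-d)+g(d)}2\le\E\,g\big(d\sqrt{\pi/2}\,Z'\big).
\end{equation}
The first inequality holds because $g$ lies below its chord on $[-d,d]$. The second is Jensen's inequality given the sign of $Z'$, since $\E|Z'|=\sqrt{2/\pi}$.

Given $P$, draw outcomes $o_1,o_2,\dots$ independently from $P$, and put
\[
M_k=\frac{\alpha^Tv+v(o_1)+\dots+v(o_k)}{N+k}\in[0,H],\qquad k\ge0.
\]
By conjugacy, $\E[v(o_k)\mid o_1,\dots,o_{k-1}]=M_{k-1}$. The increment
\[
M_k-M_{k-1}=\frac{v(o_k)-M_{k-1}}{N+k}
\]
therefore has conditional mean zero and absolute value at most $d_k=H/(N+k)$. Since $\sum_{k\ge1}d_k^2\le H^2/N$, we can define numbers $t_k\ge0$ by $t_0=m$ and $t_k^2=t_{k-1}^2-\frac\pi2d_k^2$.

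Take $Z$ and $Z'$ independent of each other and of the draws. Condition on $o_1,\dots,o_{k-1}$ and $Z$, and apply \eqref{eq:step} to the increment, with $g(y)=u(M_{k-1}+t_kZ+y)$. This gives
\[
\E\,u(M_k+t_kZ)\le\E\,u\big(M_{k-1}+t_kZ+d_k\sqrt{\pi/2}\,Z'\big)=\E\,u(M_{k-1}+t_{k-1}Z).
\]
By Jensen's inequality, induction on $k$, and $M_0\le\mu$,
\[
\E\,u(M_k)\le\E\,u(M_k+t_kZ)\le\E\,u(M_0+mZ)\le\E\,u(\mu+mZ).
\]
The strong law of large numbers gives $M_k\to P^Tv$ almost surely, and bounded convergence finishes the proof.
\end{proof}

\section{Conclusion}

We have proved the Bayesian regret bound for WTD from first principles and removed one of its logarithmic factors. The noise scale enters the proof only through \eqref{eq:m}. The same proof and bound therefore apply to tabular RLSVI, whose update is \eqref{eq:wtd} with $m^l_\tau=\sigma/\sqrt{N^l_\tau}$.

The argument relies on independent Dirichlet priors and independent indices. It does not cover the neural network variant of \citet{tan}, in which one index is shared by all state--action pairs.

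\end{document}
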